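\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
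\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\scalar}[2]{\langle #1,#2\rangle}
\newcommand{\intd}[1]{\,\mathrm{d}#1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\begin{document}

\title{On the Bounded Differences Inequality for Spatial Processes\\ and its Failure under Finite Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the concentration of statistics with bounded differences of a random field which is observed on a box $I_n\subseteq\Z^N$. We show that McDiarmid's inequality fails for stationary $1$-dependent fields in every dimension $N\ge2$, and we find the inequality which replaces it. For $N\ge3$, the worst-case probability of a deviation of size $\epsilon|I_n|$ has an exponent of exact order $\epsilon^N|I_n|$ instead of $\epsilon^2|I_n|$. The worst-case variance has exact order $|I_n|^{2-2/N}$, even for a fixed finite state space. For $N=2$, the worst-case variance has order $|I_n|\log|I_n|$, up to a factor $(\log\log|I_n|)^2$. For an arbitrary dependency graph, we determine the best constant in McDiarmid's inequality in terms of treewidth, up to a squared logarithm. Under $\alpha$-mixing, no rate of decay gives any concentration. We apply the upper bound to the uniform error in the functional kernel regression model.\medskip\\
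\noindent{\bf Keywords:} Concentration inequalities; Dependency graphs; Effective sample size; Finite dependence; Spatial lattice processes; Strong mixing; Treewidth\\
\noindent{\bf MSC 2020:} Primary: 60E15; 60G60. Secondary: 05C83; 62G08; 62M40
\end{abstract}

This article is concerned with the effective sample size of dependent spatial data. \cite{krebs} proves exponential inequalities for real and Hilbert space-valued sums of an exponentially $\alpha$-mixing field over a box $I_n\subseteq\Z^N$, see also \cite{vkf}. In these bounds the sample size $|I_n|$ is replaced by $|I_n|^{1/N}$, and Krebs asks whether this loss can be removed or whether stronger assumptions are needed. In his application, the uniform consistency of the kernel estimator of \cite{fv}, the quantity to be controlled is a supremum of sums. We take up the question for the class of all statistics $f$ with bounded differences, i.e., those which change by at most one if a single observation is changed. After normalization, this class contains sums of bounded terms, their suprema and their norms in any Banach space.

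For independent observations, the inequality of \cite{mcd} states that
\begin{align}\label{McD}
\p\big(|f-\E f|\ge\epsilon|I_n|\big)\le 2\exp(-c\,\epsilon^2|I_n|)\tag{$*$}
\end{align}
with $c=2$. With a smaller constant, \eqref{McD} holds for $m$-dependent time series. It holds for fields in any dimension under conditions on the conditional distributions, see \cite{kuelske} and \cite{cckr}, or under conditions on a coding by independent variables, see \cite{cgt}. The mixing conditions of spatial statistics are of a different kind, because they only compare the observations on two distant sets. The strongest of them is $m$-dependence. For $m$-dependent fields, \eqref{McD} holds if $f$ is a sum, see \cite{janson}.

Less is known for general $f$. \cite{zlww} give a bound for arbitrary dependency graphs in terms of approximating forests. For the planar grid they obtain a variance factor of order $|I_n|^{3/2}$. Applied to a partition of $I_n\subseteq\Z^N$ into slabs, their bound has the exponent $\epsilon^2|I_n|^{1/N}$, so the $N$-th root appears once more. The usual method of big and small blocks gives the exponent $\epsilon^{N+2}|I_n|$. In the negative direction, \cite{paulin} shows that concentration can fail under local dependence, a weaker condition which only makes each single variable independent of its non-neighbors. To our knowledge, it has not been decided whether \eqref{McD} holds for $m$-dependent fields.

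We show that it does if and only if $N=1$. For $m$-dependent fields we prove \eqref{McD} with $\epsilon^2$ replaced by $\psi_N(\epsilon)$, and a variance bound of order $v_N(|I_n|)$, where
\begin{align*}
\psi_N(\epsilon)\coloneqq\begin{cases}\epsilon^2,&N=1,\\ \epsilon^2/\log(e/\epsilon),&N=2,\\ \epsilon^N,&N\ge3,\end{cases}
\qquad
v_N(u)\coloneqq\begin{cases}u,&N=1,\\ u\log(2u),&N=2,\\ u^{2-2/N},&N\ge3.\end{cases}
\end{align*}
A single stationary $1$-dependent field attains these bounds for all large boxes and all small $\epsilon$. The match is up to constants if $N\ge3$ and up to a squared iterated logarithm if $N=2$. Thus, for $N\ge3$, the effective sample size $|I_n|^2/\Var f$ is $|I_n|^{2/N}$ in the worst case. No assumption which is implied by $1$-dependence can improve this, and so no classical mixing rate can.

The proofs use several ideas from other areas. The upper bound reveals the observations in the nested dissection order of \cite{george}. The lower bounds combine the secret sharing scheme of \cite{bl} with the brambles of \cite{st}. Separators and treewidth limit the distance of quantum codes in a similar way, see \cite{bt} and \cite{bk}. The plane is the hardest case, since a single scale of our construction gives no violation there. We superpose many scales and show that a set of changed observations can only affect few of them substantially. This step counts lines and uses the rigidity of monotone sets, in the spirit of \cite{ckn}.

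The remainder has the following structure. Section~\ref{SecDef} fixes the dependence concepts, and Section~\ref{SecUpper} contains the exponential inequality on lattices. Section~\ref{SecGraph} treats general dependency graphs and $\alpha$-mixing fields. Section~\ref{SecPlane} gives the planar construction, and Section~\ref{SecStat} gives the stationary counterexamples. Section~\ref{SecAppl} turns to uniform errors. The quoted results are stated in the Appendix.

\section{Dependence concepts and bounded differences}\label{SecDef}

Let $X=\{X_s:s\in\Z^N\}$ be a random field with values in a measurable space $T$, and write $X_A=(X_s:s\in A)$. Let $d_\infty$ be the distance induced by the maximum norm $\norm{\cdot}_{\max}$. For $n\in\N_+^N$ set $I_n=\prod_{i=1}^N\{1,\ldots,n_i\}$ and $\underline n=\min_i n_i$. As in \cite{krebs}, we assume throughout that
\begin{align}\label{Ratio}
\underline n\ge C'\max_i n_i
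\end{align}
for a fixed $C'>0$. We write $\Lambda_\ell=\{1,\ldots,\ell\}^N$. The letters $c,C$ denote positive constants which depend at most on $N$ and $C'$.

The $\alpha$-mixing coefficient $\alpha(k)$ is the supremum of $|\p(E\cap E')-\p(E)\p(E')|$ over all $E\in\sigma(X_A)$, $E'\in\sigma(X_{A'})$ and all $A,A'\subseteq\Z^N$ with $d_\infty(A,A')\ge k$. The coefficient of absolute regularity within the box is
$$
\beta_n(m)\coloneqq\max_{A,A'\subseteq I_n,\ d_\infty(A,A')>m}\ \sup_E\big|\p_{(X_A,X_{A'})}(E)-(\p_{X_A}\otimes\p_{X_{A'}})(E)\big|.
$$
The field is $m$-dependent if $X_A$ and $X_{A'}$ are independent whenever $d_\infty(A,A')>m$. If the index sets are unrestricted, as in the definition of $\alpha(k)$, then absolute regularity of a stationary field in dimension $N\ge2$ is equivalent to $m$-dependence for some $m$, see \cite{bradley89}. So finite dependence is the next classical step beyond the assumption of \cite{krebs}.

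Let $G$ be a graph with vertex set $V$. Two subsets of $V$ \emph{touch} if they intersect or are joined by an edge. We call $G$ a \emph{dependency graph} for $(X_v:v\in V)$ if $X_A$ and $X_{A'}$ are independent whenever $A$ and $A'$ do not touch. On $\Z^N$, the words ``connected'' and ``touch'' refer to the nearest neighbor graph. A field with this dependency graph is $1$-dependent. If countably many independent families $X^{(i)}$ have the dependency graph $G$, then so does their \emph{superposition} $X_v=(X^{(i)}_v)_i$. Here a family which is defined on a subset of $V$ is extended by constants.

Let $d_H(x,y)$ be the number of coordinates in which $x$ and $y$ differ. For a finite set $I$, let $\Lip(I)$ be the class of measurable $f\colon T^I\to\R$ with $|f(x)-f(y)|\le d_H(x,y)$. We also write $f$ for the random variable $f(X_I)$. In the constructions, the state spaces are finite and may depend on the site. It then suffices to define $f$ and to check the Lipschitz condition on the support of $X_I$. Indeed, $x\mapsto\min_y\{f(y)+d_H(x,y)\}$, with $y$ ranging over the support, is a Lipschitz extension.

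\section{Exponential inequalities on \texorpdfstring{$N$}{N}-dimensional lattices}\label{SecUpper}

The first result needs neither stationarity nor any assumption on the state space.

\begin{theorem}\label{Upper}
There are constants $A_1,A_2>0$ which depend only on $N$ and $C'$ such that for every field $X$, every $f\in\Lip(I_n)$, every integer $1\le m\le\underline n$ and every $\epsilon\in(0,1]$
\begin{align}\label{UpperTail}
\p\big(|f-\E f|\ge\epsilon|I_n|\big)\le2\exp\left(-A_2\,\psi_N(\epsilon)\frac{|I_n|}{m^N}\right)+\frac{A_1|I_n|\beta_n(m)}{\epsilon}.
\end{align}
If $X$ is $m$-dependent, the last term vanishes, and for all $t\in\R$
\begin{align}\label{UpperVar}
\log\E\, e^{t(f-\E f)}\le\tfrac12A_1m^Nv_N(|I_n|)\,t^2,\qquad\Var f\le A_1m^Nv_N(|I_n|).
\end{align}
\end{theorem}

\begin{proof}
Let $J$ be minimal with $2^J>\max_i\lceil n_i/m\rceil$ and put $\Lambda=\Lambda_{2^J-1}$. By \eqref{Ratio}, $2^{JN}\le C|I_n|/m^N$. For $z\in\Lambda$, let $\bar X_z$ collect the $X_s$ with $s\in I_n$ and $\lceil s_i/m\rceil=z_i$ for all $i$. Empty blocks are treated as constants. Changing one block changes $f$ by at most $m^N$. Blocks whose indices have distance at least $2$ lie at distance greater than $m$.

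For $1\le j\le J$, the cubes of level $j$ are the sets $Q=2^jz+\Lambda_{2^j-1}$ with $z\in\{0,\ldots,2^{J-j}-1\}^N$. Distinct cubes of the same level have distance at least $2$. Let $S_Q$ be the set of points of $Q$ which lie in no cube of a lower level, and let $\partial Q$ be the set of points of $\Lambda$ at distance exactly $1$ from $Q$. Then
\begin{align}\label{Surface}
|S_Q|+|\partial Q|\le C2^{j(N-1)}.
\end{align}
Enumerate all cubes as $Q_1,Q_2,\ldots$ in the order of increasing level. Let $\cM_i$ be generated by the blocks with index in $Q_1\cup\dots\cup Q_i$, and set $D_iU=\E[U\mid\cM_i]-\E[U\mid\cM_{i-1}]$. Let $f_i$ be obtained from $f$ by replacing the blocks in $S_{Q_i}\cup\partial Q_i$ with fixed values. The last cube is $\Lambda$, so
\begin{align}\label{Decomp}
f-\E f=\sum_iD_i(f-f_i)+\sum_iD_if_i.
\end{align}

We first bound the second sum. Fix $Q=Q_i$ and put $O=\Lambda\setminus(Q\cup\partial Q)$. Every earlier cube lies in $Q\setminus S_Q$ or in another cube of the same level as $Q$, and in the latter case it lies in $O$. Hence there is an $O'\subseteq O$ such that
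$$
\cM_{i-1}=\sigma(\bar X_{Q\setminus S_Q},\bar X_{O'}),\qquad\cM_i=\sigma(\bar X_Q,\bar X_{O'}).
$$
Moreover, $f_i$ is a function of $\bar X_{Q\setminus S_Q}$ and $\bar X_O$. Let $\E'$ be the expectation under the product of the laws of $\bar X_Q$ and $\bar X_O$. Under this law, $\bar X_{S_Q}$ and $\bar X_O$ are conditionally independent given $\cM_{i-1}$. So $h=\E'[f_i\mid\cM_i]$ has an $\cM_{i-1}$-measurable version with values between $\inf f$ and $\sup f$.

For every $\cM_i$-measurable $\phi$ with $|\phi|\le1$, we have $\E'[(f_i-h)\phi]=0$ and $|(f_i-h)\phi|\le|I_n|$. Therefore $|\E[(f_i-h)\phi]|\le2|I_n|\beta_n(m)$. This bounds the $L^1$-distance of $h$ both from $\E[f_i\mid\cM_i]$ and from $\E[f_i\mid\cM_{i-1}]$. Thus $\E|D_if_i|\le4|I_n|\beta_n(m)$. There are at most $C|I_n|$ cubes. So the modulus of the second sum in \eqref{Decomp} is at least $\epsilon|I_n|/3$ with probability at most $C|I_n|\beta_n(m)/\epsilon$.

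The terms of the first sum are martingale differences. By \eqref{Surface}, each of the $2^{(J-j)N}$ terms of level $j$ is bounded by $Cm^N2^{j(N-1)}$. Consequently,
\begin{align}\label{Levels}
\sum_{\text{level }j}\norm{D_i(f-f_i)}_\infty\le C_1|I_n|2^{-j},\qquad
\sum_{\text{level }j}\norm{D_i(f-f_i)}_\infty^2\le Cm^N|I_n|2^{j(N-2)}.
\end{align}
Let $j_0\ge1$ be minimal with $C_12^{-j_0}\le\epsilon/3$. The levels above $j_0$ contribute at most $\epsilon|I_n|/3$. To the other levels we apply the Azuma--Hoeffding inequality. Since $\sum_{j\le j_0}2^{j(N-2)}\le C\epsilon^2/\psi_N(\epsilon)$, this proves \eqref{UpperTail}. If $X$ is $m$-dependent, the second sum in \eqref{Decomp} is zero. Summing the second bound in \eqref{Levels} over all $j\le J$ and applying Hoeffding's lemma to each difference gives \eqref{UpperVar}.
\end{proof}

The second bound in \eqref{Levels} explains the three regimes. The smallest scale dominates if $N=1$ and the largest dominates if $N\ge3$. In the plane, all scales contribute equally.

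\section{Dependency graphs and \texorpdfstring{$\alpha$}{alpha}-mixing fields}\label{SecGraph}

A \emph{bramble} in a finite graph $G$ is a nonempty family $\cB$ of nonempty connected vertex sets which touch pairwise. Its \emph{order} is the smallest size of a set which meets every member. The next lemma stores a random sign in such a way that it can be read from every member of a bramble.

\begin{lemma}\label{Bramble}
Let $\cB$ be a bramble in $G$. There is a family $(X_v:v\in V)$ with dependency graph $G$ and a uniform random sign $b=b(X)$ with the following property. If $x,x'$ lie in the support and $b(x)\ne b(x')$, then $\{v:x_v\ne x'_v\}$ meets every member of $\cB$. Each $X_v$ is uniformly distributed on a finite set.
\end{lemma}

\begin{proof}
Let $b$ be uniform on $\{-1,1\}$. Given $b$, choose independently for each $B\in\cB$ signs $(\zeta_{B,v}:v\in B)$ uniformly subject to $\chi_B\coloneqq\prod_{v\in B}\zeta_{B,v}=b$. Set $X_v=(\zeta_{B,v}:B\ni v)$. Two points of the support which agree on some $B$ have the same value of $b$.

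Averaging over a single sign $\zeta_{B,v}$ annihilates $\chi_B$. So the density of $X_A$ with respect to the uniform law is
\begin{align}\label{Density}
p_A=\frac12\sum_{b=\pm1}\ \prod_{B\in\cB,\,B\subseteq A}(1+b\chi_B).
\end{align}
In particular, $p_{\{v\}}=1$. Suppose that $A$ and $A'$ do not touch. Every member of $\cB$ which lies in $A\cup A'$ is connected, so it lies in $A$ or in $A'$. The members touch pairwise, so one of the two sets, say $A'$, contains no member. Then $p_{A'}=1$ and $p_{A\cup A'}=p_A$, which proves independence.
\end{proof}

Let $\sigma(G)$ be the smallest $\sigma\ge0$ such that $\log\E\,e^{t(f-\E f)}\le\sigma^2t^2/2$ for all $t\in\R$, all families with dependency graph $G$ and all $f\in\Lip(V)$. Let $v(G)$ be the supremum of $\Var f$ over the same class. Write $\tw$ for the treewidth and $G[W]$ for the subgraph induced by $W$, and set
$$
\tau(G)\coloneqq\max\Big\{\sum_i\big(\tw(G[W_i])+1\big)^2:\ W_1,W_2,\ldots\subseteq V\text{ nonempty and disjoint}\Big\}.
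$$

\begin{theorem}\label{Graph}
For every finite graph $G$,
$$
\tfrac14\tau(G)\le v(G)\le\sigma(G)^2\le\tau(G)\,(1+\log_2|V|)^2.
$$
\end{theorem}

\begin{proof}
Let $W_1,W_2,\ldots$ attain the maximum. By Lemma~\ref{AppTw}, $G[W_i]$ has a bramble of order $k_i=\tw(G[W_i])+1$. Take independent families as in Lemma~\ref{Bramble}, with signs $b_i$. The $W_i$ are disjoint, so $f=\frac12\sum_ik_ib_i$ is $1$-Lipschitz on the support. Its variance is $\tau(G)/4$. The second inequality follows by letting $t\to0$.

For the third inequality we use two facts. Firstly, $\sigma(G)^2\le\sum_K\sigma(K)^2$, where $K$ runs over the components of $G$. Indeed, the components carry mutually independent families, which can be integrated out one at a time. Secondly, $\sigma(G)\le\sigma(G-S)+|S|$ for $S\subseteq V$. Indeed, fixing the coordinates in $S$ changes $f$ by at most $|S|$, and the claim follows from Hoeffding's lemma and H\"older's inequality.

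Set $G_0=G$. Obtain $G_{j+1}$ from $G_j$ by removing from each component $K$ a set $S_K$ as in Lemma~\ref{AppTw}. Put $\sigma_j^2=\sum_K\sigma(K)^2$, where the sum is over the components of $G_j$. The two facts and Minkowski's inequality give
$$
\sigma_j\le\sigma_{j+1}+\Big(\sum_K|S_K|^2\Big)^{1/2}\le\sigma_{j+1}+\tau(G)^{1/2}.
$$
The graph $G_j$ is empty for $j>\log_2|V|$, which finishes the proof.
\end{proof}

For instance, planar graphs have treewidth $\cO(|V|^{1/2})$, so they satisfy $\sigma(G)^2=\cO(|V|\log^2|V|)$ without any bound on the degrees. Expanders of bounded degree have linear treewidth, so for them $v(G)$ has the trivial order $|V|^2$. On the lattice we use the following standard estimate.

\begin{lemma}\label{Cut}
Let $\Gamma\subseteq\Lambda_\ell$ and $\theta\in(0,1)$. If every component of $\Lambda_\ell\setminus\Gamma$ has at most $\theta\ell^N$ points, then $|\Gamma|\ge(1-\theta)\ell^{N-1}/N$.
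\end{lemma}

\begin{proof}
Join each ordered pair of points by the path which adjusts the coordinates one after another. A given point lies on at most $N\ell^{N+1}$ of these paths. At most $\theta\ell^{2N}$ pairs lie in a common component, and the path of every other pair meets $\Gamma$.
\end{proof}

A variant of Lemma~\ref{Bramble} shows that $\beta_n$ cannot be replaced by $\alpha$ in Theorem~\ref{Upper}.

\begin{proposition}\label{Alpha}
Let $N\ge1$ and let $\alpha_0(k)$, $k\ge1$, be positive numbers. There is a stationary real-valued field with $\alpha(k)\le\alpha_0(k)$ for all $k\ge1$ such that, for every $n$, some $f\in\Lip(I_n)$ satisfies $|f-\E f|=|I_n|/4$ almost surely.
\end{proposition}

\begin{proof}
Fix $n$ and let $\cB$ consist of all subsets of $I_n$ with more than $|I_n|/2$ points, connected or not. For $s\in B\in\cB$ take a sign $\zeta_{B,s}$ and a vector $\xi_{B,s}\in\F_2^M$, and put
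$$
\chi_B=\prod_{s\in B}\zeta_{B,s}\prod_{\{s,t\}\subseteq B,\ s\ne t}(-1)^{\scalar{\xi_{B,s}}{\xi_{B,t}}}.
$$
As in Lemma~\ref{Bramble}, draw these variables uniformly subject to $\chi_B=b$ for all $B$, and let $Y_s$ collect those at the site $s$. Formula \eqref{Density} remains valid. A set which meets every $B$ has at least $|I_n|/2$ points. So $f=b|I_n|/4$ is $1$-Lipschitz on the support.

Let $A,A'\subseteq I_n$ be disjoint. One of them contains no member of $\cB$. Hence $p_{A\cup A'}-p_Ap_{A'}$ is a sum of at most $2^{|\cB|}$ products of distinct $\chi_B$, and each product has a factor for which $B$ meets both $A$ and $A'$. View such a product as a kernel between the $L^2$-spaces of the uniform laws on the two sides. It is a tensor product of kernels of norm at most $1$. Up to signs which depend on one side only, the distinguished factor is $(-1)^{\scalar{\xi}{\xi'}}$, where $\xi$ and $\xi'$ are the sums of the $\xi_{B,s}$ over $B\cap A$ and $B\cap A'$. By the orthogonality of characters, it has norm $2^{-M/2}$.

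The densities $p_A$ and $p_{A'}$ are at least $1$ on their supports. If we extend functions by zero outside the supports, we obtain
$$
|\Cov(g(Y_A),g'(Y_{A'}))|\le2^{|\cB|-M/2}\norm{g(Y_A)}_2\norm{g'(Y_{A'})}_2 .
$$
Choose $M$ such that $2^{|\cB|-M/2}\le\alpha_0(k)$ for all $k\le\max_in_i$.

Now take independent copies $Y^{n,z}$ for all $n$ and all $z\in\Z^N$, and place $Y^{n,z}$ on $z+I_n$. Their superposition
\begin{align}\label{Superpose}
X_s=\big(Y^{n,s-v}_v:\ n\in\N_+^N,\ v\in I_n\big)
\end{align}
is stationary. It takes values in a countable product of finite sets, which we identify with a Borel subset of $\R$. A translate of $I_n$ meets two sets at distance at least $k$ only if $k\le\max_in_i$. By Lemma~\ref{AppCF}, the maximal correlation between the observations on two such sets is at most $\alpha_0(k)$. Hence $\alpha(k)\le\alpha_0(k)$. Finally, let $f$ act on the copy $Y^{n,0}$.
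\end{proof}

\section{A multiscale construction in the plane}\label{SecPlane}

For $N=2$, Lemma~\ref{Bramble} gives a variance of order $\ell^2$ on $\Lambda_\ell$, which is no more than for independent data. Superposing $k$ scales multiplies the variance by $k$. However, a straight cut may then change signs on all scales at once, which would multiply the Lipschitz constant by $k$. We therefore store many signs in each square, with different brambles, such that a nearly straight cut can change only few of them.

We begin with the geometry. Let $\sQ=[-2,2]^2$ and let $\sD$ be the closed unit disc. We write $|\cdot|$ for area, for length and for the Euclidean norm. For $a\in\R^2$ with $|a|\le1/4$, define the probability measure
$$
\omega_a(\mathrm dy)=\pi^{-1}(1+\scalar ay)\one_{\sD}(y)\intd y .
$$
Note that $\omega_a\ge\frac34\omega_0$. Lines are parametrized by their direction $\theta\in[0,\pi)$ and their signed distance $r$ from the origin, and they carry the measure $\mathrm d\theta\intd r$. The lines which meet a convex body have measure equal to its perimeter. We write $\lambda_{y,\theta}$ for the line through $y$ with direction $\theta$.

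Let $F\subseteq\sQ$ be a finite union of closed squares and let $\eta>0$. A line $\lambda$ is \emph{bad} if $\diam(\lambda\cap F)>\eta$, and \emph{good} otherwise. Let $\kappa$ be the measure of the bad lines. On a good line, the chord $\lambda\cap\sQ$ consists of a middle interval of length at most $\eta$ and of at most two outer intervals, each of which lies in one component of $\sQ\setminus F$. Set
$$
U\coloneqq\{a:\ |a|\le1/4,\ \text{no component of }\sQ\setminus F\text{ has }\omega_a\text{-measure greater than }1/2\}.
$$

\begin{lemma}\label{Rigid}
For every $\gamma>0$ there is a $\delta>0$ with the following property. If $\kappa+\eta\le\delta$ and $U\ne\emptyset$, then there are two components $A,A'$ of $\sQ\setminus F$ and a half-plane $H$ such that $1/3\le\omega_0(H)\le2/3$ and
$$
|A\,\triangle\,(\sQ\cap H)|+|A'\,\triangle\,(\sQ\setminus H)|\le\gamma.
$$
\end{lemma}

\begin{proof}
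Suppose that the conclusion fails along a sequence $(F_i,\eta_i)$ with $U_i\ne\emptyset$ and $\kappa_i+\eta_i\to0$. We may assume that $\sum_i\kappa_i<\infty$, so that almost every line is good for all large $i$. Integration over all lines gives $|F_i|\le C(\kappa_i+\eta_i)\to0$.

\emph{Step 1.} Let $S_i$ be any union of components of $\sQ\setminus F_i$. We show that, along a subsequence, $\one_{S_i}$ converges in $L^1$ to $\one_{\sQ\cap H}$ for some half-plane $H$. Let $u_\theta$ be a unit vector of direction $\theta$. The structure of the good lines gives
$$
\int_0^\pi\norm{\one_{S_i}(\cdot+tu_\theta)-\one_{S_i}}_{L^1}\intd\theta\le C(|t|+\kappa_i+\eta_i).
$$
So $\one_{S_i}$ differs from its moving average over discs of radius $r$ by at most $C(r+\kappa_i+\eta_i)$ in $L^1$. For fixed $r$, these averages form a precompact family. Hence a subsequence of $\one_{S_i}$ converges in $L^1$ to some $\one_S$. Along a further subsequence, the convergence holds in $L^1(\lambda)$ for almost every line $\lambda$. Thus $\one_S$ agrees almost everywhere with a monotone function on almost every chord of $\sQ$.

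It follows that $\int_S\int_S\one_{\sQ\setminus S}((1-t)y+ty')\intd y\intd y'$ vanishes for almost every $t\in(0,1)$. The integral is continuous in $t$, so it vanishes for every $t\in(0,1)$. Let $y_0,y_0'$ be density points of $S$. Draw $y,y'$ independently and uniformly from the discs of radius $r$ around them. Then $(1-t)y+ty'$ lies outside $S$ with probability $o(1)$ as $r\to0$. Its density is at least a constant multiple of $r^{-2}$ on the disc of radius $r/2$ around $(1-t)y_0+ty_0'$. So this point is a density point of $S$ as well.

Hence the density points of $S$ form a convex set, and in the same way so do those of $\sQ\setminus S$. These two sets are disjoint and cover almost all of $\sQ$. A line which separates them yields $H$.

\emph{Step 2.} Three sets $\sQ\cap H_1$, $\sQ\cap H_2$, $\sQ\cap H_3$ of positive area cannot partition $\sQ$ up to null sets. Indeed, the chord $\partial H_1\cap\operatorname{int}\sQ$ would be covered by $\partial H_2\cup\partial H_3$. One of these two lines would then equal $\partial H_1$, and the remaining set would be null.

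Let $A_i,A_i'$ be the two largest components. Suppose that the other components have total area at least $\gamma'\in(0,1)$ along a subsequence. Then all components can be sorted into three groups of area at least $\gamma'/4$ each. If $|A_i'|\ge\gamma'/4$, take $A_i$, $A_i'$ and the rest. Otherwise form two groups with area in $[\gamma'/4,\gamma'/2]$ from the small components, and put everything else into the third. By Step 1, this leads to an impossible partition.

Therefore $|\sQ\setminus(A_i\cup A_i')|\to0$. Along a subsequence, $A_i$ tends to some $\sQ\cap H$ and $A_i'$ tends to $\sQ\setminus H$. Since $U_i\ne\emptyset$, we have $\omega_0(A_i),\omega_0(A_i')\le2/3$. So $1/3\le\omega_0(H)\le2/3$, and the conclusion holds for large $i$. This is a contradiction.
\end{proof}

The next lemma makes this quantitative. The square of $\kappa$ is essential for us.

\begin{lemma}\label{Strip}
The set $U$ is contained in a closed strip of width at most $C(\kappa^2+\eta)$.
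\end{lemma}

\begin{proof}
Take $\gamma=10^{-6}$ and $\delta\le1/10$ in Lemma~\ref{Rigid}. We may assume that $U\ne\emptyset$ and $\kappa+\eta\le\delta$, since otherwise the claim holds trivially for large $C$. Let $A,A',H$ be given by that lemma. As $1/3\le\omega_0(H)\le2/3$, the line $\partial H$ has distance at most $1/2$ from the origin. Put $W=\sD\setminus(A\cup A')$. We first show that
\begin{align}\label{Residual}
|W|\le C(\kappa^2+\eta).
\end{align}

Call a line \emph{transversal} if it meets each of $A$ and $A'$ in a set of length greater than $1/10$. Fix $y\in\sD$ and let $\theta$ differ from the normal direction of $H$ by at most $\pi/6$. Consider the points of $\lambda_{y,\theta}$ whose distance from the foot of the perpendicular from the origin lies in $[3/2,\sqrt3]$. They form two segments in $\sQ$, each of length greater than $1/5$. These segments lie on opposite sides of $\partial H$, because $\frac32\cos\frac\pi6-\sin\frac\pi6>\frac12$.

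Let $E$ be the union of the two symmetric differences in Lemma~\ref{Rigid}. Then
$$
\int_0^\pi|\lambda_{y,\theta}\cap E|\intd\theta=\int_E\frac{\mathrm dy'}{|y'-y|}\le2\sqrt{\pi\gamma}.
$$
Hence the directions for which $\lambda_{y,\theta}$ is transversal have measure at least $\pi/3-20\sqrt{\pi\gamma}\ge1$. So $g(y)+q(y)\ge1$, where $g(y)$ is the measure of the directions of good transversal lines through $y$, and $q(y)$ is the measure of the directions of bad lines through $y$.

On a good transversal line, one outer interval lies in $A$ and the other lies in $A'$. Such a line meets $W$ in length at most $\eta$. Therefore $\int_Wg(y)\intd y\le2\pi\eta$, and $|W\cap\{g\ge1/2\}|\le4\pi\eta$. Next, set
$$
\Phi(y)=\int_0^\pi\!\!\int_0^\pi\one\{\lambda_{y,\theta}\text{ and }\lambda_{y,\theta'}\text{ are bad}\}\,|\sin(\theta-\theta')|\intd\theta\intd\theta'.
$$
If $q(y)\ge1/2$, then $\Phi(y)\ge c$. For fixed $\theta\ne\theta'$, the map from $y$ to the signed distances of the two lines has Jacobian $|\sin(\theta-\theta')|$. Thus $\int_{\R^2}\Phi(y)\intd y=\kappa^2$, and $|\{q\ge1/2\}|\le C\kappa^2$. This proves \eqref{Residual}.

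If $a\in U$, then $\omega_a(A)\le1/2$ and $\omega_a(A')\le1/2$. Consequently,
$$
\tfrac12-|W|\le\omega_a(A)=\omega_0(A)+\scalar aw\le\tfrac12,\qquad\text{where }w=\pi^{-1}\int_{A\cap\sD}y\intd y.
$$
We have $|\int_{H\cap\sD}y\intd y|\ge\frac23(\frac34)^{3/2}$, and hence $|w|\ge1/8$. So $U$ lies in a strip of width at most $8|W|$.
\end{proof}

We also need a function of many signs which is not nearly constant, but which is insensitive to arbitrary changes within a thin strip. For a finite set $\cA\subseteq\R^2$, let $\cS$ be the family of its intersections with closed strips. This family contains all singletons.

\begin{lemma}\label{Signs}
If $M=|\cA|$ is sufficiently large, there is an odd function $g\colon\{-1,1\}^{\cA}\to[-1,1]$ such that $\E g^2\ge1/4$ under the uniform law and
$$
|g(b)-g(b')|\le24\sqrt{|S|\log M/M}\qquad\text{whenever $b$ and $b'$ agree outside }S\in\cS.
$$
\end{lemma}

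\begin{proof}
Half-planes cut out $\cO(M^2)$ subsets of $\cA$, so $|\cS|\le M^5$ for large $M$. Let $\cE$ be the set of all $b$ which satisfy $|\sum_{a\in R}b_a|\le4\sqrt{r|R|\log M}$ for all $0\le r'<r$ and all sets of the form
$$
R=(S_1\cup\dots\cup S_r)\setminus(S_1\cup\dots\cup S_{r'}),\qquad S_i\in\cS.
$$
Then $\cE=-\cE$. Hoeffding's inequality gives $\p(\cE^c)\le\sum_{r\ge1}2rM^{5r}M^{-8r}$, which tends to zero.

Let $b\in\cE$ and let $|S_1|\ge|S_2|\ge\dots\ge|S_r|$. Split the union of these sets into the parts which are added by the indices $2^j\le i<2^{j+1}$. The $j$-th part has at most $2^j|S_{2^j}|$ points. Therefore
\begin{align}\label{Union}
\Big|\sum_{a\in S_1\cup\dots\cup S_r}b_a\Big|\le4\sqrt{2\log M}\sum_{j:\,2^j\le r}2^j|S_{2^j}|^{1/2}\le12\sqrt{\log M}\sum_{i=1}^r|S_i|^{1/2}.
\end{align}
Let $\varrho(b,b')$ be the minimum of $\sum_i|S_i|^{1/2}$ over all covers of $\{a:b_a\ne b'_a\}$ by members of $\cS$. This is a metric. By \eqref{Union}, the function $M^{-1/2}\sum_ab_a$ is Lipschitz on $\cE$ with respect to $\varrho$, with constant $24\sqrt{\log M/M}$.

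Extend this function to all $b$ with the same constant, take the odd part and truncate it to $[-1,1]$. The resulting function $g$ has the required continuity. Moreover, $|g|=1$ on $\cE\cap\{|\sum_ab_a|\ge\sqrt M\}$. By the central limit theorem, this set has probability at least $1/4$ for large $M$.
\end{proof}

We can now construct the building blocks of the counterexamples.

\begin{proposition}\label{Block}
Let $N\ge2$. There are $c_0>0$ and $\ell_0$ such that the following holds for all $\ell\ge\ell_0$. There is a family $(Y_s:s\in\Lambda_\ell)$ with the nearest neighbor graph as dependency graph, and there is an $f\in\Lip(\Lambda_\ell)$ such that $f(Y)$ is symmetrically distributed and
$$
\p\big(f(Y)\ge s_N(\ell)\big)\ge\frac1{200},\qquad\text{where }\ 
s_N(\ell)\coloneqq\begin{cases}c_0\,\ell\sqrt{\log\ell}/\log\log\ell,&N=2,\\ c_0\,\ell^{N-1},&N\ge3.\end{cases}
$$
Each $Y_s$ is uniformly distributed on a finite set.
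\end{proposition}

\begin{proof}
Let $N\ge3$. The connected subsets of $\Lambda_\ell$ with more than $\ell^N/2$ points form a bramble. By Lemma~\ref{Cut}, its order is at least $\ell^{N-1}/(2N)$. Apply Lemma~\ref{Bramble} and take $f=b\,\ell^{N-1}/(4N)$.

Let $N=2$ for the rest of the proof, which has three parts.

\emph{(A) The construction.} Let $k$ be maximal with $(6k^2)^k\le\ell$. Then $k$ is of order $\log\ell/\log\log\ell$. Put $\ell_j=(6k^2)^j$ for $0\le j\le k$. Cover at least a quarter of $\Lambda_\ell$ by disjoint lattice squares of side $\ell_k$ which lie in $\Lambda_\ell$. Subdivide them successively into squares of side $\ell_{k-1},\ldots,\ell_0$. This gives a forest whose leaves are single sites. In the following, $Q$ runs over the squares of the levels $1,\ldots,k$, and $\ell(Q)$ is the side of $Q$.

Identify each site with the closed unit cell around it. Let $\phi_Q$ be the composition of a translation and a dilation which maps the union of the cells of $Q$ onto $\sQ$. Set
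$$
\cA=(10k^2)^{-1}\{1,\ldots,k^2\}^2,\qquad M=|\cA|=k^4.
$$
For $a\in\cA$, let $\cB_{Q,a}$ consist of the connected sets $B\subseteq Q$ with $\omega_a(\phi_Q(B))>1/2$. Any two of them intersect, so $\cB_{Q,a}$ is a bramble. Let $Y$ be the superposition of independent families from Lemma~\ref{Bramble}, one for each pair $(Q,a)$, with signs $b_{Q,a}$. With $g$ from Lemma~\ref{Signs} and $b_Q=(b_{Q,a}:a\in\cA)$, define
$$
f_0=\sum_Q\ell(Q)\,g(b_Q).
$$

\emph{(B) The fluctuations.} The terms of $f_0$ are independent and symmetric. Put $\Sigma^2=\sum_Q\ell(Q)^2$, so that $\Sigma^2\ge k\ell^2/4$. Then $\E f_0^2\ge\Sigma^2/4$ and $\E f_0^4\le3\Sigma^4$. The Paley--Zygmund inequality and symmetry yield
\begin{align}\label{PZ}
\p\big(f_0\ge\ell\sqrt k/8\big)\ge\frac12\cdot\frac9{16}\cdot\frac1{48}\ge\frac1{200}.
\end{align}

\emph{(C) The Lipschitz constant.} Let $x,x'$ lie in the support of $Y$ and let $\Gamma=\{s:x_s\ne x_s'\}$. For each $Q$, apply Lemma~\ref{Strip} with $F=\phi_Q(\Gamma\cap Q)$ and $\eta=k^{-2}$. Denote the corresponding quantities by $\kappa_Q$ and $U_Q$.

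Call $Q$ \emph{active} if $b_Q(x)\ne b_Q(x')$. Suppose that $b_{Q,a}(x)\ne b_{Q,a}(x')$. By Lemma~\ref{Bramble}, no lattice component of $Q\setminus\Gamma$ belongs to $\cB_{Q,a}$. This has two consequences. Firstly, no such component contains more than $99\%$ of the sites of $Q$. So Lemma~\ref{Cut} gives $|\Gamma\cap Q|\ge\ell(Q)/200$. The squares of each level are disjoint, and hence
\begin{align}\label{Active}
\sum_{Q\text{ active}}\ell(Q)\le200k|\Gamma|.
\end{align}
Secondly, $a\in U_Q$. Indeed, the cells are closed, so each component of $\sQ\setminus F$ lies in the image of a single lattice component of $Q\setminus\Gamma$.

A strip of width $w$ contains at most $k^2+15wk^4$ points of $\cA$. By Lemma~\ref{Strip}, the vectors $b_Q(x)$ and $b_Q(x')$ therefore agree outside some $S\in\cS$ with $|S|/M\le C(\kappa_Q^2+k^{-2})$. Lemma~\ref{Signs} and \eqref{Active} give
\begin{align}\label{LipSum}
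|f_0(x)-f_0(x')|\le C\sqrt{\log k}\sum_{Q\text{ active}}\ell(Q)\big(\kappa_Q+k^{-1}\big)\le C\sqrt{\log k}\,\Big(\sum_Q\ell(Q)\kappa_Q+|\Gamma|\Big).
\end{align}

It remains to bound the last sum. In the original coordinates, $\ell(Q)\kappa_Q/4$ is the measure of the lines $\lambda$ for which $\phi_Q(\lambda)$ is bad. Fix a line $\lambda$ and let $h(\lambda)$ be the number of cells of $\Gamma$ which it meets. Call a square of the forest \emph{hit} if it contains the site of one of these cells. The hit squares form a subforest with at most $h(\lambda)$ leaves.

Suppose that $Q$ has level $j$ and that $\phi_Q(\lambda)$ is bad. Then $\lambda$ meets the cells of $\Gamma\cap Q$ in two points at distance greater than $\eta\ell_j/4=\frac32\ell_{j-1}$. This exceeds the diameter of a child of $Q$. So at least two children of $Q$ are hit. A forest has at most as many branching vertices as leaves. Hence $\lambda$ is bad for at most $h(\lambda)$ squares, counted over all levels together. Integration over $\lambda$ gives
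$$
\sum_Q\ell(Q)\kappa_Q\le4\int h(\lambda)\intd\lambda=16|\Gamma|.
$$
By \eqref{LipSum}, $f=f_0/(C\sqrt{\log k})$ is $1$-Lipschitz on the support for a suitable $C$. Since $k/\log k$ is of order $\log\ell/(\log\log\ell)^2$, the claim follows from \eqref{PZ}.
\end{proof}

\section{Lower bounds for stationary \texorpdfstring{$1$}{1}-dependent fields}\label{SecStat}

We come to the converse of Theorem~\ref{Upper}. For $N\ge3$ set $\tilde\psi_N=\psi_N$ and $\tilde v_N=v_N$. For $N=2$ set
$$
\tilde\psi_2(\epsilon)=\psi_2(\epsilon)\,(\log\log(1/\epsilon))^2,\qquad\tilde v_2(u)=v_2(u)/(\log\log u)^2.
$$

\begin{theorem}\label{Lower}
Let $N\ge2$. There is a stationary, $1$-dependent, real-valued field $X$, and there are positive constants $A_1,A_2,\epsilon_0,\ell_0$, such that the following holds for all $n$ with $\underline n\ge\ell_0$.
\begin{enumerate}
\item[(i)] Some $f\in\Lip(I_n)$ satisfies $\Var f\ge A_1\tilde v_N(|I_n|)$.
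\item[(ii)] For every $\epsilon\in(0,\epsilon_0]$, some $f\in\Lip(I_n)$ satisfies
$$
\p\big(f-\E f\ge\epsilon|I_n|\big)\ge A_1\exp\big(-A_2\,\tilde\psi_N(\epsilon)|I_n|\big).
$$
\end{enumerate}
In particular, $X$ does not satisfy \eqref{McD} for any $c>0$.
\end{theorem}

\begin{proof}
For $\ell\ge\ell_0$ and $z\in\Z^N$, take independent copies $Y^{\ell,z}$ of the families from Proposition~\ref{Block}. As in \eqref{Superpose}, put
$$
X_s=\big(Y_v^{\ell,s-v}:\ \ell\ge\ell_0,\ v\in\Lambda_\ell\big),
$$
and identify the state space with a Borel subset of $\R$. This field is stationary, and it is $1$-dependent because it is a superposition. For (i), apply the function from Proposition~\ref{Block} to the copy $Y^{\underline n,0}$.

For (ii), choose $\epsilon_0\le2^{-N}s_N(\ell_0)/\ell_0^N$ sufficiently small. Let $\ell$ be the largest integer in $[\ell_0,\underline n]$ with $s_N(\ell)\ge2^N\epsilon\ell^N$. The box $I_n$ contains $q=\prod_i\lfloor n_i/\ell\rfloor$ disjoint translates of $\Lambda_\ell$, and $2^{-N}|I_n|\le q\ell^N\le|I_n|$. Let $f$ be the sum of the functions from Proposition~\ref{Block} over the copies on these translates. Then $f\in\Lip(I_n)$ and $\E f=0$. By independence,
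$$
\p(f\ge\epsilon|I_n|)\ge\p\big(f\ge q\,s_N(\ell)\big)\ge200^{-q}.
$$
If $\ell=\underline n$, then $q\le C$. Otherwise $s_N(\ell+1)<2^N\epsilon(\ell+1)^N$, which implies $\ell\ge c/\epsilon$. For $N=2$, inserting this into the same inequality gives $\ell\ge c\,\epsilon^{-1}\sqrt{\log(1/\epsilon)}/\log\log(1/\epsilon)$. So $q\le C\tilde\psi_N(\epsilon)|I_n|$, and (ii) follows.

Finally, \eqref{McD} would imply $\Var f=\cO(|I_n|)$, which contradicts (i).
\end{proof}

The construction so far stores many signs at each site. For $N\ge3$, a bounded number suffices. The proof lays out an expander code of \cite{ss} along wires in the lattice. Similar layouts are used for geometrically local codes, see \cite{lwh}. We then place copies at random positions, in a way which preserves $1$-dependence exactly.

\begin{theorem}\label{Finite}
Let $N\ge3$. There are a finite set $T$ and a constant $A_1>0$ with the following property. For every $n$ with $\underline n$ sufficiently large, there are a stationary $1$-dependent field with values in $T$ and an $f\in\Lip(I_n)$ such that $\Var f\ge A_1|I_n|^{2-2/N}$.
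\end{theorem}

\begin{proof}
Put $\ell=\lfloor\underline n/(4N+1)\rfloor$, $L=4N\ell$ and $P=\{1,\ldots,L\}^{N-1}$. The \emph{column} over $p\in P$ is the set $\{p\}\times\{1,\ldots,L\}\subseteq\Lambda_L$. Take permutations $\sigma_1,\ldots,\sigma_\Delta$ of $P$ as in Lemma~\ref{AppExp}. We view $e=(p,i)\in E\coloneqq P\times\{1,\ldots,\Delta\}$ as an edge from $p$ to $\sigma_i(p)$.

\emph{(A) Wires.} Write $\sigma_i$ as a product of $2N-3$ permutations, each of which changes only one coordinate (Lemma~\ref{AppRoute}). Let $R_{p,i}$ be the union of the columns over $p$ and over its successive images under these permutations, together with horizontal segments which join consecutive columns. A step which starts at $p'$ and changes the coordinate $j$ uses the segment at height $p'_j$. For fixed $i$ and a fixed step, different $p$ use different columns and disjoint segments. So each site lies in at most $4N$ of the sets $R_{p,i}$, $p\in P$.

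Put $R_p=\bigcup_iR_{p,i}$, and for $e=(p,i)$ put $B_e=R_p\cup R_{\sigma_i(p)}$. These sets are connected. Each site lies in at most $r=8N\Delta^2$ of the $B_e$.

\emph{(B) The code.} Fix a finite field $\F$ with at least $\max(\Delta,256)$ elements. Take a Reed--Solomon code in $\F^\Delta$ of codimension $\lfloor\Delta/4\rfloor$. Its nonzero words have more than $\Delta/4$ nonzero entries. Let $D$ be the space of all $u\in\F^E$ such that, at each $p$, the vector on the outgoing edges and the vector on the incoming edges both belong to this code. Then $\dim D\ge|E|/2$. For $u\in D\setminus\{0\}$ set $B(u)=\bigcup_{e:\,u_e\ne0}B_e$. We claim that
\begin{align}\label{Support}
B(u)\text{ is connected and }|B(u)|\ge\tfrac{159}{160}L^N.
\end{align}
Let $S$ be the vertex set of a component of the graph formed by the edges with $u_e\ne0$. At least $\Delta|S|/8$ edges lie within $S$. So Lemma~\ref{AppExp} gives $|S|\ge|P|/10$. By the same lemma, a set which receives no edge from $S$ has at most $|P|/160$ points. Hence any two such components are joined by an edge in $E$, and $B(u)$ contains all but at most $|P|/160$ columns. Since $R_p$ meets $R_{\sigma_i(p)}$, this proves \eqref{Support}.

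We have $(L+2\ell)^N\le e^{1/2}L^N$. So \eqref{Support} implies for all $u,u'\in D\setminus\{0\}$ that
\begin{align}\label{Overlap}
(z+B(u))\cap(z'+B(u'))\ne\emptyset\qquad\text{if }\norm{z-z'}_{\max}<2\ell.
\end{align}

\emph{(C) The field.} Let $T$ be the set of $\F$-valued arrays indexed by $\{1,\ldots,4N\}^N\times\{1,\ldots,r\}$. For each $v\in\Lambda_L$, assign distinct numbers $j(e,v)\le r$ to the edges $e$ with $v\in B_e$. For a configuration $x$ and $z\in\Z^N$, define $\pi^z\in\F^E$ by
$$
\pi^z_e=\sum_{v\in B_e}x_{z+v}\big(\lceil v/\ell\rceil,\,j(e,v)\big),
$$
where the rounding is coordinatewise. The components of $\pi^z$ use disjoint entries of $x$. The vectors $\pi^z$ and $\pi^{z'}$ use disjoint entries if $\norm{z-z'}_{\max}\ge\ell$.

Mark each point of $\Z^N$ independently with probability $\ell^{-N}$. Let $Z$ be the set of the marked points which have no other marked point at distance less than $\ell$. The restrictions of $Z$ to two sets at distance at least $2\ell$ are independent. Given $Z$, draw independently for each $z\in Z$ the entries used by $\pi^z$, uniformly subject to $\pi^z\in D^\perp$. Draw all other entries independently and uniformly. This defines a stationary field $X$.

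Let $\chi$ be a nontrivial additive character of $\F$. Conditioning on $\pi^z\in D^\perp$ corresponds to the density $\sum_{u\in D}\chi(\scalar u{\pi^z})$. So for finite $A$, the density of $X_A$ with respect to the uniform law is
$$
p_A=\E\Big[\prod_{z\in Z}(1+g_z^A)\Big],\qquad g_z^A=\sum_{u\in D\setminus\{0\}:\ z+B(u)\subseteq A}\chi(\scalar u{\pi^z}),
$$
where the expectation is over $Z$. Let $Z_A$ be the deterministic finite set of those $z$ for which the last sum has at least one term. Suppose that $A$ and $A'$ do not touch. By \eqref{Support}, $g_z^{A\cup A'}=g_z^A+g_z^{A'}$. By \eqref{Overlap}, $d_\infty(Z_A,Z_{A'})\ge2\ell$. Hence the product for $A\cup A'$ splits into two independent factors, and $p_{A\cup A'}=p_Ap_{A'}$. So $X$ is $1$-dependent.

\emph{(D) The statistic.} Set $K=\{0,\ldots,\ell-1\}^N$ and
$$
f=r^{-1}\min_{z\in K}d_H(\pi^z,D^\perp).
$$
One site affects at most $r$ components of each $\pi^z$, so $f\in\Lip(I_n)$. With probability at least $c$, the set $Z$ meets $K$, and then $f=0$. Also with probability at least $c$, no point $z$ with $(z+\Lambda_L)\cap\Lambda_{L+\ell}\ne\emptyset$ is marked. In this case each $\pi^z$, $z\in K$, is uniform on $\F^E$. The fraction of $\F^E$ within distance $|E|/4$ of $D^\perp$ is at most $|\F|^{-|E|/2}\,2^{|E|}\,|\F|^{|E|/4}\le2^{-|E|}$. Thus $f\ge|E|/(4r)$ with conditional probability at least $1-\ell^N2^{-|E|}\ge1/2$. Since $|E|=\Delta L^{N-1}$, we conclude that $\Var f\ge cL^{2N-2}$.
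\end{proof}

\section{Applications to uniform errors and the functional kernel regression model}\label{SecAppl}

Let $(X_s,Y_s)$, $s\in\Z^N$, be a stationary field. The regressors $X_s$ lie in a function space with a measurable pseudo-metric $d$, and the responses $Y_s$ lie in a separable Hilbert space $\cH$. Let $K$ be a kernel with values in $[0,1]$ and let $F_x(h)=\p(d(X_s,x)\le h)$. The kernel estimator studied by \cite{krebs} is $\hat g_h/\hat f_h$, where
$$
\hat g_h(x)=\frac1{|I_n|F_x(h)}\sum_{s\in I_n}Y_s\,K\big(d(X_s,x)/h\big)
$$
and where $\hat f_h$ is the same expression with $Y_s$ replaced by $1$. Let $\cG_n$ be arbitrary subsets of the function space, which we take to be countable to ensure measurability. For bandwidths $h=h_n$, set
$$
\Delta_n=\sup_{x\in\cG_n}\norm{\hat g_h(x)-\E\hat g_h(x)}_{\cH},\qquad\underline F_n=\inf_{x\in\cG_n}F_x(h).
$$

\begin{corollary}\label{Kernel}
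Assume that $\norm{Y_s}_{\cH}\le B$, that $\underline F_n>0$ and that $\beta_n(m)\le c_1|I_n|^{c_2}e^{-c_3m}$ for positive constants $c_1,c_2,c_3$. Then, as $|I_n|\to\infty$ subject to \eqref{Ratio},
$$
\Delta_n-\E\Delta_n=\cO\left(\frac{(\log|I_n|)^2}{|I_n|^{1/\max(N,2)}\,\underline F_n}\right)\quad a.s.
$$
The same holds for $\hat f_h$. If this rate tends to zero, then the convergence of $\Delta_n$ to zero in probability, in mean and almost surely are equivalent.
\end{corollary}

\begin{proof}
The statistic $|I_n|\underline F_n\Delta_n/(2B)$ belongs to $\Lip(I_n)$. Apply \eqref{UpperTail} with $m=\lceil A\log|I_n|\rceil$ and $\epsilon=A'(\log|I_n|)^2|I_n|^{-1/\max(N,2)}$. If first $A$ and then $A'$ is chosen large enough, the right-hand side is $\cO(|I_n|^{-2})$. This is summable over $n\in\N_+^N$, so the Borel--Cantelli lemma gives the rate. If the rate tends to zero, each of the three modes of convergence is equivalent to $\E\Delta_n\to0$.
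\end{proof}

The corollary involves no covering numbers of $\cG_n$ and no regularity of the kernel or of the small ball probabilities. It does not bound $\E\Delta_n$, for which such conditions remain relevant. We also do not claim that the rate is optimal for this particular estimator. For suprema of sums in general, however, the loss found above is unavoidable.

\begin{corollary}\label{Sup}
Let $N\ge2$ and $\ell\ge\ell_0$. There is a $1$-dependent family $(Z_s:s\in\Lambda_\ell)$ of centered finite-dimensional random vectors with $\norm{Z_s}_{\max}\le1$ and
$$
\Var\Big\lVert\sum_{s\in\Lambda_\ell}Z_s\Big\rVert_{\max}\ge c\,\tilde v_N(\ell^N).
$$
\end{corollary}

\begin{proof}
Take $Y$ and $f$ from Proposition~\ref{Block}. By adding independent signs, we may assume that $Y_s$ is uniform on $q_s\ge4$ values. Put $\theta=\sum_s1/q_s\le\ell^N/4$. Index the coordinates by the configurations $y$ with $f(y)\le0$, and set $Z_s(y)=\one\{Y_s=y_s\}-1/q_s$. Then
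$$
\sum_sZ_s(y)=\ell^N-\theta-d_H(Y,y)\ge-\theta.
$$
On the event $\{f(Y)\le0\}$, which has probability at least $1/2$, the norm equals $\ell^N-\theta$. The symmetry and the Lipschitz property of $f$ give $2s_N(\ell)\le\ell^N$. So on the event $\{f(Y)\ge s_N(\ell)\}$, the norm is at most $\ell^N-\theta-s_N(\ell)$. Hence its variance is at least $c\,s_N(\ell)^2$.
\end{proof}

For comparison, a centered $1$-dependent field in the unit ball of a Hilbert space satisfies $\E\norm{\sum_{s\in I_n}Z_s}_{\cH}^2\le3^N|I_n|$. So under finite dependence the full sample size is available for Hilbert norms, while for maximum norms it is lost as soon as $N\ge2$. Our lower bounds concern nonlinear statistics. They say nothing about the best exponent for real or Hilbert space-valued sums under $\alpha$-mixing.

Three questions remain. In the plane, the upper and lower bounds for the variance differ by the factor $(\log\log|I_n|)^2$. We do not know whether \eqref{McD} fails in the plane for a fixed finite state space. Finally, the field in Theorem~\ref{Finite} depends on $n$, unlike the field in Theorem~\ref{Lower}, and we do not know whether one stationary finite-valued field can serve for all $n$.

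\appendix
\section{Appendix}

\begin{lemma}[\cite{st}; \cite{rs}]\label{AppTw}
Let $G$ be a finite graph. The largest order of a bramble in $G$ is $\tw(G)+1$. Moreover, there is a set $S\subseteq V$ with $|S|\le\tw(G)+1$ such that every component of $G-S$ has at most $|V|/2$ vertices.
\end{lemma}

\begin{lemma}[Cs\'aki and Fischer, see \cite{bradley05}]\label{AppCF}
Let $\rho$ denote the maximal correlation of two $\sigma$-algebras. If the $\sigma$-algebras $\cA_i\vee\cB_i$, $i\in\N$, are independent, then $\rho(\bigvee_i\cA_i,\bigvee_i\cB_i)=\sup_i\rho(\cA_i,\cB_i)$.
\end{lemma}

The next statement combines the eigenvalue bound of \cite{friedman} with the expander mixing lemma, see \cite{hlw}.

\begin{lemma}\label{AppExp}
There is a $\Delta\in\N$ such that every sufficiently large finite set $P$ has permutations $\sigma_1,\ldots,\sigma_\Delta$ which satisfy, for all $S,S'\subseteq P$,
$$
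\Big|\,\#\{(p,i):p\in S,\ \sigma_i(p)\in S'\}-\frac{\Delta|S||S'|}{|P|}\,\Big|\le\frac\Delta{40}\sqrt{|S||S'|}.
$$
\end{lemma}

The last lemma is a standard fact about permutation routing.

\begin{lemma}\label{AppRoute}
Every permutation of $\{1,\ldots,L\}^d$ is a product of $2d-1$ permutations which change only the coordinate $1,2,\ldots,d,\ldots,2,1$, respectively.
\end{lemma}

\begin{proof}
Write the points as $(i,p)$ with $p\in\{1,\ldots,L\}^{d-1}$. Join the $p$-part of each point to the $p$-part of its image. This gives an $L$-regular bipartite multigraph. By K\"onig's theorem, it has a proper edge coloring with $L$ colors. First change the coordinate $i$ to the color, then move the $p$-parts to their targets, and finally change $i$ to its target. Each of these steps is a permutation. Apply induction to the middle step, separately for each color.
\end{proof}

\end{document}
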